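# PID Acceleration in the Control Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback controllers can speed up the evaluation of a fixed policy, and an eigenvalue test tells when they are stable. Whether these guarantees extend to the search for an optimal policy has remained open. We answer this question for reversible Markov Decision Processes (MDPs), and the answer depends on the transition graph. If the graph has no cut vertex, the Bellman optimality operator is a gradient step on a convex function. PID Value Iteration then converges globally in a number of iterations that scales with the square root of the horizon, and PID Q-Learning converges for all gains that pass the test on reversible chains. If the graph has a cut vertex, all gains that accelerate evaluation by more than a constant factor diverge on some reversible MDP. PID Q-Learning can diverge on three states although every policy passes the test. For general MDPs, we prove that convergence of PID Value Iteration is undecidable, even when it converges for every fixed policy.

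## 1 Introduction

Value Iteration (VI) and its sample-based descendants, Temporal Difference (TD) Learning and Q-Learning, slow down as the discount factor $\gamma$ approaches 1. VI needs on the order of $H=1/(1-\gamma)$ iterations to halve its error. Farahmand and Ghavamzadeh (2021) proposed placing a Proportional-Integral-Derivative (PID) controller in the loop of VI. Bedaywi, Rakhsha and Farahmand (2024) derived the sample-based versions, PID TD Learning and PID Q-Learning.

The theory of these algorithms covers Policy Evaluation (PE). There the dynamics is linear, and eigenvalues decide convergence. On reversible chains, suitable gains reduce $H$ to $\sqrt H$. In the Control problem the greedy policy changes during the run, and both papers leave this case open. Our contributions are:

- We identify a class of MDPs on which the Bellman optimality residual is a gradient (Section 3). It contains all reversible MDPs without a cut vertex, as well as stopping and restart problems.
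- We prove that PID Q-Learning converges on this class, and that it can diverge on a reversible MDP outside it (Section 4.1).
- We show that PID VI accelerates Control on the reversible MDPs with a given graph if and only if that graph has no cut vertex (Section 4.2).
- We show that no computable criterion can replace the eigenvalue test for PID VI on general MDPs (Section 5).

## 2 Background

We consider a finite MDP with $n$ states, transition kernel $P$, rewards in $[0,1]$ with mean $r$, and discount factor $\gamma\in(0,1)$. Put $m=1-\gamma$ and $L=1+\gamma$. The Bellman optimality operator is
$$TV=\max_a\,(r+\gamma PV)(\cdot,a).$$
Its fixed point is $V^*$, and $Q^*=r+\gamma PV^*$. We write $\max Q$ for the maximum over actions, $P^\pi$ for the transition matrix of a stationary policy $\pi$, and $\operatorname{sp}(U)$ for the largest entry of $U$ minus the smallest.

An MDP is *reversible* if every $P^\pi$ is irreducible and reversible. The stationary distribution may depend on $\pi$. The *transition graph* joins $x\ne y$ when $P(y|x,a)>0$ for some $a$. A *cut vertex* is a vertex whose removal disconnects the graph.

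### 2.1 PID Value Iteration and PID Q-Learning

The gains are $g=(\kappa_p,\kappa_I,\kappa_d,\alpha,\beta)\in\mathbb R^5$. Each state stores a triple $\xi=(V,z,V')^\top$, consisting of the value, the integrator and the previous value. Define
$$
A_0=\begin{pmatrix}\kappa_d&\kappa_I\beta&-\kappa_d\\0&\beta-1&0\\1&0&-1\end{pmatrix},\quad
\mathbf b=\begin{pmatrix}\kappa_p+\kappa_I\alpha\\ \alpha\\0\end{pmatrix},\quad
\mathbf c=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad
A_\lambda=A_0-\lambda\mathbf b\mathbf c^\top .
$$
PID VI for Control applies the following update at every state:
$$\xi_{t+1}=\xi_t+A_0\xi_t+\mathbf b\,(TV_t-V_t).\tag{1}$$
The map $(V,z,V')\mapsto(r+\gamma PV,\gamma Pz,r+\gamma PV')$ turns a run of (1) into a run of the action-value form of PID VI.

PID Q-Learning stores $\xi=(Q,z,Q')^\top$ at each state-action pair. We study its synchronous version. Each pair receives a fresh reward $R_t$ and next state $X'_t$, and
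$$\xi_{t+1}=\xi_t+\mu(t)\big[A_0\xi_t+\mathbf b\,\big(R_t+\gamma\max Q_t(X_t')-Q_t\big)\big].\tag{2}$$
We assume $0<\mu(t)\le1$, $\sum_t\mu(t)=\infty$ and $\sum_t\mu(t)^2<\infty$.

Let $k_1=\kappa_p+\kappa_I\alpha$, $k_0=\kappa_p(1-\beta)+\kappa_I\alpha$ and $q(s)=(s+1)(k_1s+k_0)$. Direct computation gives
$$
p_\lambda(s):=\det(sI-A_\lambda)=s(s+1-\kappa_d)(s+1-\beta)+\lambda q(s),\qquad
\mathbf c^\top(sI-A_\lambda)^{-1}\mathbf b=\frac{q(s)}{p_\lambda(s)} .
$$

A polynomial is *Hurwitz* if its roots have negative real parts. The known results for PE can be stated by letting $\lambda$ range over the eigenvalues of $I-\gamma P^\pi$. PID TD Learning converges if all these $p_\lambda$ are Hurwitz (Bedaywi et al., 2024, Theorem 1). The asymptotic rate of PID VI is $\rho_g(P^\pi)=\max|1+s|$, where $s$ ranges over their roots.

## 3 Self-Adjoint MDPs

A reversible chain is self-adjoint with respect to its stationary distribution. This does not help directly in Control, since the inner product changes with the policy. We look for one inner product that serves all policies. It only needs to be defined on $E=\mathbb R^n/\mathbb R\mathbf 1$, the value functions modulo constants.

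**Definition 1.** An MDP is *self-adjoint* if some inner product on $E$ makes every $P^\pi$ self-adjoint. It has *distortion* at most $\chi$ if the norm can be scaled so that $\|U\|\le\operatorname{sp}(U)\le\chi\|U\|$.

**Lemma 1.** *In a self-adjoint MDP, the map $N(U)=V^*+U-T(V^*+U)$ acts on $E$ as the gradient of an $m$-strongly convex, $L$-smooth function $F$, with minimum $F(0)=0$.*

**Proposition 1.** *The following MDPs are self-adjoint.*

1. *Every reversible MDP whose graph has no cut vertex. Here $\chi=\sqrt{n/c_{\min}}$, where $c_{\min}$ is the smallest stationary flow across an edge under any one fixed policy.*
2. *Optimal stopping of an irreducible reversible chain with stationary distribution $\nu$ and eigenvalues at least $\lambda_0>0$. Here $\chi=2/\sqrt{\lambda_0\min_x\nu(x)}$.*
3. *The same chain with the option to restart from $\nu$, with the same $\chi$.*

Part 1 uses a structure theorem of Anantharam (2022): in such an MDP, actions change only the rewards and the holding probabilities. The common inner product is the Dirichlet form of any one policy. Appendix A contains the proofs.

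## 4 Theoretical Guarantees

### 4.1 Convergence Guarantee

**Theorem 1 (Convergence of PID Q-Learning).** *Suppose that the MDP is self-adjoint and that $p_\lambda$ is Hurwitz for all $\lambda\in[1-\gamma,1+\gamma]$. Then PID Q-Learning satisfies $Q_t\to Q^*$ almost surely, from any initialization.*

The hypothesis on the gains says exactly that every reversible chain passes the test for PID TD Learning. On this class, therefore, Control imposes no further restriction on the gains. Optimal actions need not be unique.

The proof is in Appendix B. The mean dynamics of (2) is a linear system of order three in feedback with $\nabla F$. For a scalar nonlinearity with slopes in an interval, stability of all the linear loops implies stability of the nonlinear loop up to order three, but not beyond (Barabanov, 1988). Lemma 1 lets us apply the frequency-domain argument behind this fact in any dimension.

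Reversibility alone is not enough.

**Theorem 2 (Divergence of PID Q-Learning).** *Let $\kappa_p=\kappa_d=1$ and $\kappa_I=\alpha=\beta=0$. There are a reversible MDP with three states and two actions, and a constant $C$, such that:*

1. *PID TD Learning converges for every policy.*
2. *PID Q-Learning started from zero is unbounded with probability at least $1-C\sum_t\mu(t)^2$.*

For $\mu(t)=\epsilon/(t+t_0)$, this probability tends to one as $t_0$ grows. The MDP is a birth-death chain with a choice at the middle state. Under each policy, the error has two weakly damped oscillations, with frequencies close to the ratio $1:2$. The maximum acts as a rectifier, which doubles frequencies and couples the two oscillations. At a cut vertex the signs of the coupling can be chosen so that each oscillation feeds the other.

### 4.2 Acceleration Result

**Theorem 3 (Global acceleration).** *Consider a self-adjoint MDP with distortion at most $\chi$ and $\gamma\ge1/2$. Put $\delta=\sqrt{m/L}$ and choose*
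$$\kappa_p=\alpha=\frac1L,\qquad \kappa_I=\beta=\frac{1-\delta}{1+\delta},\qquad\kappa_d=0 .$$
*For an absolute constant $C$, PID VI for Control satisfies*
$$\|V_t-V^*\|_\infty+\|z_t\|_\infty\le C\chi\sqrt H\,(t+1)^2e^{-t/\sqrt{8H}}\big(\|V_0-V^*\|_\infty+\|z_0\|_\infty\big).$$

Thus $O(\sqrt H\log(\chi H/\varepsilon))$ iterations reduce the error by a factor $\varepsilon$. The bound holds from the first iteration, however often the greedy policy changes. The next result shows that no choice of gains can do the same at a cut vertex.

**Theorem 4 (Acceleration forces divergence).** *For every connected graph $\Gamma$ with a cut vertex, there is a constant $c_\Gamma$ with the following property. Suppose that $\gamma\in(0,1)$ and $g\in\mathbb R^5$ satisfy $\rho_g(P_0)\le1-c_\Gamma/H$ for every reversible chain $P_0$ with graph $\Gamma$. Then PID VI for Control has an unbounded run on a reversible two-action MDP with graph $\Gamma$.*

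For large $H$, this applies to the gains of Theorem 3, and to all other gains that achieve the square-root rate on reversible chains.

To combine the two theorems, consider the worst value of $\limsup_t\|\xi_t-(V^*,0,V^*)\|^{1/t}$ over all initializations and all reversible MDPs with graph $\Gamma$. Let $\rho^*(\Gamma,\gamma)$ be its infimum over the gains.

**Corollary 1.** *Let $\Gamma$ be connected and $\gamma\ge1/2$. If $\Gamma$ has no cut vertex, then $\rho^*(\Gamma,\gamma)\le e^{-1/\sqrt{8H}}$. If it has one, then $1-c_\Gamma/H\le\rho^*(\Gamma,\gamma)\le1-1/H$.*

The first statement follows from Proposition 1 and Theorem 3. In the second, the upper bound is the rate of VI. The lower bound follows from Theorem 4, since a chain is an MDP with one action. Theorem 3 is proved in Appendix C, and Theorems 2 and 4 in Appendix D.

## 5 Undecidability in General MDPs

The eigenvalue test does not decide Control, so one may ask for a more elaborate exact test. There is none, even for the P controller.

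**Theorem 5 (Undecidability).** *Fix a rational $\kappa_p>1$ and set the other gains to zero. No algorithm decides, for a finite MDP with rational data and discount factor, whether PID VI for Control converges to $V^*$ from every initialization. This remains true under the promise that $\rho_g(P^\pi)<1$ for every stationary policy $\pi$.*

The threshold is exact. For $0<\kappa_p\le1$ the update is a contraction on every MDP.

The proof, in Appendix E, makes the iteration simulate an arbitrary saturated linear system. The promise is the main difficulty, because every fixed policy must attenuate the signals that the simulation needs to preserve. We use the maximum to merge many delayed copies of a pulse, whereas a fixed policy can only average them. A linear filter then compresses the copies into one larger pulse.

## 6 Related Work

Square-root rates for PE on reversible chains are due to Farahmand and Ghavamzadeh (2021) and Goyal and Grand-Clément (2023). The gains in Theorem 3 reproduce the method of Nesterov (2004), which the latter authors applied to VI by analogy with gradient descent. For Control, they use a safeguard that retains the rate of VI. Lemma 1 makes their analogy exact on self-adjoint MDPs. Their lower bound for first-order methods concerns runs shorter than the number of states, whereas Theorem 4 concerns fixed gains on a fixed graph.

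Akian et al. (2022) use accelerated evaluation inside policy iteration. Lee and Ryu (2023) accelerate the decay of the Bellman error by anchoring. Lee (2026a,b) studies heavy-ball recursions in Control and gives a certificate of acceleration for a modified recursion. Obstacle problems, which correspond to optimal stopping, have accelerated solvers based on their variational form (Calder and Yezzi, 2019). Reversible MDPs were studied by Cogill and Peng (2013) and classified by Anantharam (2022).

Several of our tools come from control and dynamics. Multipliers for monotone feedback are classical (Zames and Falb, 1968), and Lessard et al. (2016) applied them to optimization methods. Lemma 2 below is essentially due to Barabanov (1988). Carmona et al. (2006) showed that a continuous system made of two stable linear pieces can be unstable. Our mechanism is a piecewise linear version of the resonant instability of Cherry (1925). Theorem 5 reduces from a theorem of Blondel et al. (2001), and its amplifier borrows the idea of pulse compression from radar.

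## 7 Conclusion

On reversible MDPs, the acceleration of PID VI extends from evaluation to Control exactly when the graph has no cut vertex. The gradient structure behind this result also gives convergence of PID Q-Learning. For general MDPs, convergence of PID VI cannot be decided.

These results have limitations. Self-adjointness is a strong restriction on how actions affect transitions. Our rates and the undecidability result concern planning, and we prove no sample complexity gain for PID Q-Learning. The constant $c_\Gamma$ is not explicit. Finally, Theorem 4 assumes fixed gains chosen before the MDP. It remains open whether gain adaptation, or a controller whose order grows with $H$, can accelerate Control on graphs with cut vertices.

## A Proofs for Self-Adjoint MDPs (Section 3)

### Proof of Lemma 1

The map $N$ is continuous and piecewise affine. It acts on $E$ because $N(U+c\mathbf 1)=N(U)+mc\mathbf 1$. Each piece has a linear part $I-\gamma P^\pi$. This is self-adjoint on $E$, and its eigenvalues lie in $[m,L]$ because $P^\pi$ is stochastic.

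Every mollification of $N$ has a self-adjoint Jacobian and is therefore a gradient. Hence so is their uniform limit $N$. Integration along a segment gives
$$N(U)-N(U')=J(U-U')\quad\text{for a self-adjoint }J\text{ with }mI\preceq J\preceq LI.\tag{3}$$
This proves strong convexity and smoothness. The minimum is at $0$ because $N(0)=0$. ∎

### Proof of Proposition 1

*Part 1.* Suppose $P(y|x,a)>0$ with $y\neq x$. Reversibility gives $P(x|y,b)>0$ for every $b$, and then $P(y|x,a')>0$ for every $a'$. So all policies have the same graph.

Let $y,y'$ be neighbors of $x$, and fix the actions at all states other than $x$. Some path joins $y$ to $y'$ and avoids $x$. Detailed balance along this path determines the ratio $\nu(y)/\nu(y')$ of stationary probabilities, whatever the action $a$ at $x$ is. Hence
$$\frac{P(y|x,a)}{P(y'|x,a)}=\frac{\nu(y)P(x|y)}{\nu(y')P(x|y')}$$
does not depend on $a$.

Now fix one policy, with matrix $P_0$ and stationary distribution $\nu$. We have shown that $I-P^\pi=D_\pi(I-P_0)$ for a diagonal matrix $D_\pi$. Define $\langle U,U'\rangle=\langle U,(I-P_0)U'\rangle_\nu$. Then
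$$\langle U,(I-P^\pi)U'\rangle=\langle(I-P_0)U,\;D_\pi(I-P_0)U'\rangle_\nu ,$$
which is symmetric. Moreover,
$$\|U\|^2=\sum_{\{x,y\}}\nu(x)P_0(y|x)(U(x)-U(y))^2\le\operatorname{sp}(U)^2 .$$
Cauchy–Schwarz along a path gives $\operatorname{sp}(U)^2\le n\|U\|^2/c_{\min}$.

*Parts 2 and 3.* Let $P_0$ be the chain. For stopping, represent each class in $E$ by the function that vanishes at the terminal state. Then $P^\pi=D_\pi P_0$, which is self-adjoint for $\langle U,P_0U'\rangle_\nu$.

For restarts, let $\Pi=\mathbf 1\nu^\top$. Then $P^\pi=\Pi+D_\pi(P_0-\Pi)$, which is self-adjoint for $\langle U,(P_0-\Pi)U'\rangle_\nu$. Here we use representatives with $\nu$-mean zero.

In both cases $\lambda_0\min_x\nu(x)\,\|U\|_\infty^2\le\|U\|^2\le\|U\|_\infty^2$ and $\|U\|_\infty\le\operatorname{sp}(U)\le2\|U\|_\infty$. ∎

## B Proofs for the Convergence Guarantee (Section 4.1)

We first prove the existence of a multiplier.

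**Lemma 2.** *Let $p$ and $\tilde p$ be monic real cubics whose convex combinations are all Hurwitz. There are $\theta_1,\theta_2,c>0$ such that*
$$W(s)=\frac{(1+\theta_1s)\,\tilde p(s)}{(1+\theta_2s)\,p(s)}$$
*satisfies $\operatorname{Re}W(i\omega)\ge c$ for all real $\omega$.*

*Proof.* Write $\tilde p(i\omega)p(-i\omega)=R(v)+i\omega I(v)$ with $v=\omega^2$. Then $R$ is a monic cubic, $R(0)>0$ and $\deg I\le2$. The sign of $\operatorname{Re}W(i\omega)$ is that of
$$(1+\theta_1\theta_2v)R(v)-(\theta_1-\theta_2)\,vI(v),$$
and $W(\infty)=\theta_1/\theta_2>0$. Positive $\theta_1,\theta_2$ can have any positive product and any difference. So it suffices to find $t\in(0,1)$ and a real $\theta$ with
$$(1-t+tv)R+\theta vI>0\quad\text{on }[0,\infty).\tag{4}$$

If $R>0$ on $[0,\infty)$, take $\theta=0$. Otherwise, since $R$ has a negative root, the set $\{v\ge0:R(v)\le0\}$ is an interval $J=[v_1,v_2]$ with $v_1>0$. The polynomial $I$ has no zero on $J$. At such a zero, $\tilde p/p$ would be a nonpositive real, and a convex combination of $p$ and $\tilde p$ would have an imaginary root. Choose the sign of $S=\pm vI$ so that $S>0$ on $J$, and define
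$$c_t=\max_J\frac{-(1-t+tv)R}{S},\qquad f_t=(1-t+tv)R+c_tS .$$
For $t\in(0,1)$, the quartic $f_t$ has leading coefficient $t$ and is nonnegative on $J$. Also $f_t(0)=(1-t)R(0)$.

We claim that some $f_t$ is positive on $[0,\infty)\setminus J$. If $v_1=v_2$, then $c_t=0$ and this is clear. Otherwise $c_t>0$. Then $f_t$ is positive at $0$, $v_1$, $v_2$ and near infinity, and it has a double root inside $J$.

If $f_t$ has a root in $(0,v_1)$, it has two there, counted with multiplicity. The same holds for $(v_2,\infty)$. The degree prevents both from occurring, and each occurs on a closed subset of $(0,1)$. If the claim failed, connectedness would force one of them to occur for all $t\in(0,1)$.

- In the first case, all four roots lie in $(0,v_2)$, so $(1-t)R(0)\le tv_2^4$. This fails as $t\to0$.
- In the second case, all four roots exceed $v_1$, so $(1-t)R(0)\ge tv_1^4$. This fails as $t\to1$.

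The claim follows. Since $S>0$ near $J$ and $\deg S\le3$, the polynomial $f_t+\varepsilon S$ is positive on $[0,\infty)$ for small $\varepsilon>0$. This is (4). ∎

### Proof of Theorem 1

We use Theorems 2.1 and 2.2 of Borkar and Meyn (2000). They concern a stochastic approximation with a Lipschitz mean field $h$ and martingale noise of conditional variance $O(1+|\xi|^2)$. Suppose that $h$ and $h_\infty(\xi)=\lim_{c\to\infty}h(c\xi)/c$ both define ODEs with a globally asymptotically stable equilibrium. Then the iterates converge almost surely to the equilibrium of $h$.

The conditions on the noise and on $h$ hold for (2). Moreover, $h_\infty$ is the mean field of the same MDP with zero rewards. It therefore suffices to prove stability of the mean ODE for arbitrary rewards.

*Reduction to state values.* Let $\xi^*=(Q^*,0,Q^*)$. The ODE is
$$\dot\xi=A_1(\xi-\xi^*)+\mathbf b\,\gamma P(\max Q-V^*).$$
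Hence $\xi-\xi^*=\gamma P\psi+\xi^\circ$, where $\psi$ has one triple per state and
$$\dot\psi=A_1\psi+\mathbf b(\max Q-V^*),\qquad \dot\xi^\circ=A_1\xi^\circ .\tag{5}$$
We take $\psi(0)=0$. Since $1\in[m,L]$, the term $\xi^\circ$ decays exponentially.

Put $U=\mathbf c^\top\psi$. Then $\max Q=T(V^*+U)+e$ with $\|e\|_\infty\le\|\xi^\circ\|_\infty$. With $u=N(U)-mU$, we obtain
$$\dot\psi=A_m\psi+\mathbf b\,(e-u).\tag{6}$$

*An inequality for the nonlinearity.* Work in $E$, and put $y=LU-N(U)$. Applying (3) to values and to increments gives $\langle u,y\rangle\ge0$ and, almost everywhere, $\langle\dot u,\dot y\rangle\ge0$.

Let $F_1=F-\frac m2\|\cdot\|^2$ and $F_2=\frac L2\|\cdot\|^2-F$. Their gradients are $u$ and $y$. Since $u+y=(L-m)U$,
$$
\langle u,\dot y\rangle=\frac{d}{dt}\Big[(L-m)F_1(U)-\tfrac12\|u\|^2\Big],\qquad
\langle\dot u,y\rangle=\frac{d}{dt}\Big[(L-m)F_2(U)-\tfrac12\|y\|^2\Big].
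$$
Both brackets vanish at time zero. Both are nonnegative, because $F_1$ and $F_2$ are $(L-m)$-smooth with minimum zero.

Apply Lemma 2 to $p=p_m$ and $\tilde p=p_L$. Set $\tilde u=u+\theta_2\dot u$ and $\tilde y=y+\theta_1\dot y$. Expanding the product shows that
$$\int_0^\tau\langle\tilde u,\tilde y\rangle\,dt\ge0\quad\text{for all }\tau.\tag{7}$$

*Closing the loop.* In transfer function notation, (6) says $U=(q/p_m)(e-u)$. Since $p_L=p_m+(L-m)q$,
$$\tilde y=-W\tilde u+\tilde e,\qquad \tilde e=(L-m)\frac{(1+\theta_1s)\,q}{p_m}\,e .$$
These transfer functions are proper and stable, and all initial states are zero. By causality and Parseval's identity,
$$\int_0^\tau\langle\tilde u,W\tilde u\rangle\,dt\ge c\int_0^\tau\|\tilde u\|^2dt .$$
Together with (7), this gives $\|\tilde u\|_{L^2}\le\|\tilde e\|_{L^2}/c$. Consequently $u$ and $U$, as $E$-valued functions, have $L^2$ norms of order $|\xi(0)-\xi^*|$.

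Finally, return to $\mathbb R^n$. Each entry of $T(V^*+U)-V^*$ lies between the smallest and largest entries of $\gamma U$. Therefore
$$\|N(U)-mU\|_\infty\le\operatorname{sp}(U)\le\chi\|U\|.\tag{8}$$
So (6) is a stable linear system whose input has $L^2$ norm of order $|\xi(0)-\xi^*|$. Its state is bounded by a multiple of that quantity and tends to zero. This proves global asymptotic stability. ∎

## C Proof of the Acceleration Result (Section 4.2)

### Proof of Theorem 3

Put $U_t=V_t-V^*$, $X_t=U_t-\beta z_t$ and $X_{-1}=X_0-z_0$. With the stated gains, (1) becomes
$$X_{t+1}=U_t-\tfrac1LN(U_t),\qquad z_t=X_t-X_{t-1},\qquad U_t=X_t+\beta(X_t-X_{t-1}).$$
By Lemma 1, this is Nesterov's method for $F$ on $E$. We recall its standard analysis.

Let $Z_t=((1+\delta)U_t-X_t)/\delta$, $S=(1-\delta)Z_t+\delta U_t$ and $G=\nabla F(U_t)$. Then $Z_{t+1}=S-G/(L\delta)$ and $\delta S=U_t-(1-\delta)X_t$. Smoothness and strong convexity give
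$$
\begin{aligned}
F(X_{t+1})&\le F(U_t)-\|G\|^2/(2L),\\
F(U_t)&\le(1-\delta)F(X_t)+\delta\langle G,S\rangle-\tfrac{\delta m}2\|U_t\|^2,\\
\tfrac m2\|Z_{t+1}\|^2&\le\tfrac m2\big[(1-\delta)\|Z_t\|^2+\delta\|U_t\|^2\big]-\delta\langle G,S\rangle+\|G\|^2/(2L).
\end{aligned}
$$
Adding these shows that $F(X_t)+\frac m2\|Z_t\|^2$ contracts by the factor $\rho^2:=1-\delta$.

Its initial value is $O(B^2)$, where $B=\|U_0\|_\infty+\|z_0\|_\infty$. Since $U_t$ is a convex combination of $X_t$ and $Z_t$, we get $\|U_t\|\le C\sqrt H\rho^tB$.

In $\mathbb R^n$, the recursion can be written as
$$X_{t+1}-2\rho^2X_t+\rho^4X_{t-1}=-\tfrac1L\big(N(U_t)-mU_t\big).$$
By (8), the right side has maximum norm at most $C\chi\sqrt H\rho^tB$. The impulse response of the left side is $(t+1)\rho^{2t}$, and $\rho\ge1/2$. Hence $\|X_t\|_\infty\le C\chi\sqrt H(t+1)^2\rho^tB$. The same bound follows for $U_t$ and $z_t$. Finally, $\rho\le e^{-\delta/2}\le e^{-1/\sqrt{8H}}$. ∎

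## D Proofs for the Divergence Results (Section 4)

We first exhibit a robustly unstable pair of oscillators, and then find this pair inside an MDP. A *cone* is a set closed under multiplication by positive reals. For $v\in\mathbb C^2$ and real $d_1,d_2$, consider
$$\dot v_1=iv_1-id_1|Y|,\qquad \dot v_2=2iv_2-\tfrac i2d_2|Y|,\qquad Y=\operatorname{Re}(v_1+v_2).\tag{9}$$
Denote its vector field by $h$ and its flow by $\Phi_t$. Both are positively homogeneous.

**Lemma 3.** *There are arbitrarily small $d_1>0>d_2$ for which the following holds. There are $\tau>0$ and a closed cone $K\supset\mathbb C\times\{0\}$, on which $|v|\le C|v_1|$, such that $\Phi_\tau$ maps $K\setminus\{0\}$ into the interior of $K$ and multiplies $|v_1|$ by at least 3.*

*Proof.* Put $d_1=3\pi\varepsilon/(4\delta)$ and $d_2=-3\pi\varepsilon\delta$, where $\delta$ and $\varepsilon$ are small parameters. Substitute $v_1=e^{it}a$ and $v_2=i\delta e^{2it}b$. Then
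$$\dot a=-\varepsilon\,\frac{3\pi i}{4\delta}\,e^{-it}|Y|,\qquad \dot b=\varepsilon\,\frac{3\pi}2\,e^{-2it}|Y|.$$
This field is periodic in $t$ and Lipschitz in $(a,b)$. Fix $\delta$ and let $\varepsilon\to0$. By first-order averaging (Sanders et al., 2007, Chapter 2), its solutions converge to those of the time-averaged field. The convergence is uniform for bounded initial values and bounded slow time $\varepsilon t$.

Write $a=|a|e^{i\varphi}$, $b=|a|e^{2i\varphi}\zeta$ and $\vartheta=t+\varphi$. Then
$$|Y|/|a|=|\cos\vartheta|-\delta\operatorname{sgn}(\cos\vartheta)\operatorname{Im}(\zeta e^{2i\vartheta})+\text{remainder}.$$
For bounded $\zeta$, the remainder is $O(\delta)$ and is supported on a set of angles of measure $O(\delta)$. The required averages over $\vartheta$ are
$$
\big\langle e^{-i\vartheta}|\cos\vartheta|\big\rangle=0,\qquad
\big\langle e^{-2i\vartheta}|\cos\vartheta|\big\rangle=\frac2{3\pi},\qquad
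\big\langle e^{-i\vartheta}\operatorname{sgn}(\cos\vartheta)\operatorname{Im}(\zeta e^{2i\vartheta})\big\rangle=\frac{3\zeta+\bar\zeta}{3\pi i}.
$$
As $\delta\to0$, the averaged field in slow time therefore converges, locally uniformly on $\{a\ne0\}$, to
$$a'=a\,\frac{3\zeta+\bar\zeta}4,\qquad b'=|a|e^{2i\varphi}.$$
This limit is smooth on $\{a\neq0\}$. It gives $\varphi'=\frac12\operatorname{Im}\zeta$ and
$$(\log|a|)'=\operatorname{Re}\zeta,\qquad \zeta'=1-\zeta^2 .$$

The quantity $(1-\zeta)/(1+\zeta)$ decays exactly at the exponential rate 2. On the disc $|\zeta-1|\le3/2$, its real part exceeds $-1$. So solutions starting in this disc stay bounded and satisfy $\zeta\to1$ uniformly. After a fixed slow time, $|\zeta-1|\le1/2$ and $|a|$ has grown by a factor of at least 4.

Choose $\delta$ small, and then $\varepsilon$ small. At the corresponding time $\tau$, solutions of (9) have $|\zeta-1|\le1$ and growth at least 3. Since $\zeta=v_2|v_1|/(i\delta v_1^2)$, we may take $K=\{0\}\cup\{v_1\ne0,\ |\zeta-1|\le3/2\}$. ∎

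By compactness, there is $\eta_0>0$ such that
$$v\in K,\quad|v'-\Phi_\tau v|\le\eta_0|v_1|\quad\Longrightarrow\quad v'\in K,\quad|v'_1|\ge2|v_1|.\tag{10}$$

**Lemma 4.** *Let $d_1,d_2$ be sufficiently small, let $x$ be a cut vertex of $\Gamma$, and let $\eta>0$. There are a Laplacian $\Delta$ of $\Gamma$ with positive edge weights and a vector $w\perp\mathbf 1$ with the following properties.*

1. *For small $\ell/\gamma>0$, the two matrices $P_\pm=I-\frac\ell\gamma(\Delta\mp e_xw^\top)$ define a reversible MDP with graph $\Gamma$.*
2. *Let $j_i$ be the nonzero eigenvalues of $\Delta$, with orthonormal eigenvectors $\phi_i$, and put $\hat d_i=\phi_i(x)\,w^\top\phi_i$. Then*
$$|j_1-1|+|j_2-4|+|\hat d_1-d_1|+|\hat d_2-d_2|+\sum_{i\ge3}|\hat d_i|/\sqrt{j_i}\le\eta .$$

*For the path on three vertices, the left side can be made zero.*

*Proof.* Split $\Gamma-x$ into nonempty sets $S_1,S_2$ with no edges between them. Pick neighbors $y_i\in S_i$ of $x$. Give the edges $xy_1$ and $xy_2$ the two distinct positive weights with sum $5/2$ and product $4/3$. Give all other edges weight $\varepsilon$. Writing $c_{xy}$ for the weights, define
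$$w^\top V=\sum_{i=1,2}t_i\sum_{y\in S_i}c_{xy}(V(y)-V(x)),\qquad |t_i|<1 .$$
A policy multiplies the transition probabilities from $x$ into $S_i$ by $1+\sigma t_i$, for some $\sigma\in[-1,1]$. Its chain is reversible for the measure equal to $1$ at $x$ and $1+\sigma t_i$ on $S_i$. This proves part 1.

At $\varepsilon=0$, the two nonzero eigenvalues have sum 5 and product 4, so they are 1 and 4. Their eigenvectors do not vanish at $x$, because the two weights differ. As $(t_1,t_2)$ ranges over $\mathbb R^2$, the vector $w$ ranges over their span. We can thus arrange $\hat d_1=d_1$ and $\hat d_2=d_2$, with $|t_i|<1$ when $d_1,d_2$ are small.

For $\varepsilon>0$, these two simple eigenpairs and $w$ move by $O(\varepsilon)$. So $\hat d_i=O(\varepsilon)$ for $i\ge3$. Connectedness gives $j_i\ge c\varepsilon$ for some $c>0$. The last sum in part 2 is therefore $O(\sqrt\varepsilon)$. ∎

From now on, fix $d_1,d_2,\tau,K$ for which both lemmas hold. With zero rewards, the MDP of Lemma 4 satisfies
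$$TV-V=-(mI+\ell\Delta)V+\ell e_x|Y|,\qquad Y=w^\top V.\tag{11}$$
Project the controller state on $\phi_i$. This component has matrix $A_{m+j_i\ell}$ and input $\ell\phi_i(x)|Y|$. The transfer function from $|Y|$ to its contribution to $Y$ is $\hat d_iG_{j_i}$, where
$$G_j(s)=\frac{\ell\,q(s)}{p_{m+j\ell}(s)}.$$
The constant direction does not contribute to $Y$.

### Proof of Theorem 2

*The MDP.* For these gains, $p_\lambda=(s+1)(s^2+\lambda s+\lambda)$ is Hurwitz for every $\lambda>0$. This proves part 1 on every reversible MDP. The integrator stays at zero, and we omit it.

Apply Lemma 4 to the path on three vertices, with $\ell=\omega^2$ and $m=\omega^3$ for a small $\omega$. Put $V^*=\mathbf 1/(2m)-\phi_1$, and use the deterministic rewards
$$r(x,a)=V^*(x)-\gamma(PV^*)(x,a)=\tfrac12+O(\omega^2).$$
Then $Q^*(x,a)=V^*(x)$, so the mean dynamics of the error is that of the MDP with zero rewards.

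*The mean dynamics.* Use the decomposition (5), this time with $\psi(0)=-(V^*,V^*)/\gamma$. Since $\xi(0)=0$, we have $\xi^\circ(0)=O(\omega^2)$.

For $j\in\{1,4\}$, the function $G_j$ has two conjugate poles. The upper pole is $i\sqrt j\,\omega\,(1+O(\omega))$, with residue $\frac{\omega}{2i\sqrt j}(1+O(\omega))$. Diagonalization gives coordinates $v\in\mathbb C^2$ for $\psi$ modulo constants, with $Y=\operatorname{Re}(v_1+v_2)$ and
$$\dot v=\omega h(v)+O(\omega^2|v|)+O(|\xi^\circ|/\omega).$$
Initially $v_2=0$ and $|v_1|\ge|w^\top\phi_1|>0$.

Consider the cone
$$K'=\{(v,\xi^\circ):v\in K,\ |\xi^\circ|\le\omega^{3/2}|v_1|\}.$$
It contains the initial point for small $\omega$. The term $\xi^\circ$ decays at a rate independent of $\omega$. Starting in $K'$, Gronwall's inequality therefore gives
$$|v(\tau/\omega)-\Phi_\tau v(0)|=O(\sqrt\omega)\,|v_1(0)|.$$
We can now fix $\omega$ so that the time-$\tau/\omega$ flow maps $K'\setminus\{0\}$ into the interior of $K'$ and multiplies $|v_1|$ by at least $5/2$. As in (10), some positive relative error can be tolerated while staying in $K'$ and doubling $|v_1|$.

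*The noise.* Decompose (2) in the same way, assigning the noise to $\xi^\circ$. Then $Z=(v,\xi^\circ)$ is a stochastic approximation of the ODE above. Its martingale noise is bounded by a multiple of $\operatorname{sp}(\max Q)$, and hence by $C(1+|Z|)$.

Divide the iterations into windows, each ending when its learning rates first sum to at least $\tau/\omega$. Suppose a window starts in $K'$, with $|v_1|$ at least its initial value. Let $\sigma^2$ be the sum of $\mu(t)^2$ over the window, and measure errors relative to $|v_1|$ at its start.

Within the window, $|Z|$ grows by at most a constant factor. The relative discretization error is $O(\sigma)$. By Doob's inequality, the largest partial sum of the weighted noise has relative second moment $O(\sigma^2)$. Gronwall's and Markov's inequalities show that the tolerance is exceeded with conditional probability at most $C\sigma^2$.

Summing over windows, $|v_1|$ doubles in every window with probability at least $1-C\sum_t\mu(t)^2$. On this event $Q_t$ is unbounded, since $\psi$ is the state of a stable filter driven by $\max Q_t-V^*$. ∎

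### Proof of Theorem 4

Suppose the theorem fails. Then there is a sequence of discount factors and gains for which no such MDP has an unbounded run, while $\rho_g\le1-m/\theta$ on all reversible chains with graph $\Gamma$, and $\theta\to0$. In particular $m\to0$. Limits below are taken along this sequence, and we pass to subsequences freely.

*Step 1: coefficient bounds.* Lazy versions of one fixed chain realize every eigenvalue $m+\ell$ with $0\le\ell\le\ell_0$, where $\ell_0>0$ depends only on $\Gamma$. For these $\ell$, write $p_{m+\ell}=s^3+c_2s^2+c_1s+c_0$, with
$$c_2=a_2+k_1\ell,\qquad c_1=a_1+(k_1+k_0)\ell,\qquad c_0=k_0(m+\ell).$$
Its roots satisfy $|1+s|\le1-m/\theta$. So the polynomial is Hurwitz, and $m/\theta\le|s|\le2$. Its coefficients are positive and bounded, and the Routh–Hurwitz inequality $c_0<c_1c_2$ holds. In particular $k_0>0$, and $\bar k=\max(|k_1|,k_0)$ is bounded. Vieta's formulas for the reciprocal roots at $\ell=0$ give
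$$a_1\le3k_0\theta,\qquad ma_2\le3k_0\theta^2.\tag{12}$$

*Step 2: an undamped scale.* We find $\ell\to0$ and $\omega\to0$ such that, for every fixed $j>0$,
$$G_j(\omega\sigma)\to\frac1{\sigma^2+j}\quad\text{locally uniformly on }\mathbb C\setminus\{0,\pm i\sqrt j\}.\tag{13}$$
Once $\ell$ is chosen, $c_0,c_1,c_2$ denote the coefficients of $p_{m+j\ell}$.

**Case $\bar k=O(a_2)$.** Take $\ell=\theta k_0/a_2$ and $\omega=\sqrt\theta\,k_0/a_2$, so that $a_2\omega^2=k_0\ell$. By (12), $m/\ell\le3\theta$ and $c_1=O(k_0\theta)$. The coefficients of $1,\sigma,\sigma^2$ in $p_{m+j\ell}(\omega\sigma)/(k_0\ell)$ therefore tend to $j,0,1$. The Routh–Hurwitz inequality forces the coefficient of $\sigma^3$ to tend to zero. Also $q(\omega\sigma)/k_0\to1$, because $k_1\omega/k_0=O(\sqrt\theta)$. This gives (13).

**Case $a_2=o(\bar k)$.** By (12), also $a_1=o(\bar k)$. For every fixed $\ell\in(0,\ell_0]$, the Routh–Hurwitz inequality gives
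$$k_0\ell\le\bar k^2(2\ell+o(1))(\ell+o(1)).$$
Since $\ell$ is arbitrary and $\bar k$ is bounded, $k_0=o(\bar k)$. Positivity of $a_2+k_1\ell_0$ then gives $k_1=\bar k$.

Now let $\ell\to0$ so slowly that $a_1,a_2=o(k_1\ell)$, and take $\omega=\sqrt{k_1\ell}$. Then $c_2=O(\omega^2)$, $c_1/\omega^2\to j$ and $jk_0\ell\le c_0=O(\omega^4)$. Hence
$$p_{m+j\ell}(\omega\sigma)/\omega^3\to\sigma^3+j\sigma,\qquad \ell q(\omega\sigma)/\omega^3\to\sigma .$$
This again gives (13).

*Step 3: the third pole is negligible.* By Step 2,
$$G_j(s)=\frac R{s-s_j}+\frac{\bar R}{s-\bar s_j}+\frac{R'}{s-s'},\qquad \frac{s_j}\omega\to i\sqrt j,\qquad \frac R\omega\to\frac1{2i\sqrt j},$$
where $s'\in(-2,0)$ is real. We claim that
$$|R'|=o\big(\omega+1-|1+s'|\big).\tag{14}$$
If $s'\ge-1$, evaluate at $s=\omega$. Then (13) gives $R'/(\omega-s')\to0$, which is (14). If $s'<-1$, evaluate at $s=-1$, where $q$ vanishes. This gives $|R'|\le2|\operatorname{Re}(R/(1+s_j))|=o(\omega)$.

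*Step 4: divergence.* Fix a small $\eta$, and take the MDP of Lemma 4 with zero rewards and the above $\ell$. Diagonalize (1) using (11). Then $Y$ is a sum of real parts of scalar coordinates. Each obeys
$$u_{t+1}=(1+s)u_t+\varrho|Y_t|,$$
where $|1+s|<1$, and $\varrho$ is $2\hat d_iR$ or $\hat d_iR'$.

Let $v^{(t)}\in\mathbb C^2$ consist of the oscillatory coordinates for $i=1,2$. Start it at $(1,0)$, and start all other coordinates at zero. Let $D_t$ be the contribution of those other coordinates to $Y_t$, and put $N=\lceil\tau/\omega\rceil$.

The absolute impulse response of one coordinate, summed over any $N$ consecutive lags, is at most $C|\varrho|/(\omega+1-|1+s|)$. By Lemma 4 and (14), far enough along the sequence we therefore have $\omega\le\eta$ and
$$|v^{(t+1)}-v^{(t)}-\omega h(v^{(t)})|\le C\omega\big(\eta|v^{(t)}|+|D_t|\big),\qquad |D_t|\le\sum_{t'<t}f_{t-t'}|Y_{t'}|.$$
Here $f\ge0$, and any $N$ consecutive terms of $f$ sum to at most $C\eta$. The constant $C$ does not depend on $\eta$.

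Let $B_k=|v_1^{(kN)}|$ and
$$C_0=1+2\sup\{|\Phi_tv|:v\in K,\ |v_1|=1,\ 0\le t\le\tau+1\}.$$
We prove by induction that $v^{(kN)}\in K$, that $|Y_t|\le C_0B_k$ for $kN\le t<(k+1)N$, and that $B_{k+1}\ge2B_k$.

Assume this for the earlier windows. As long as the bound on $Y$ has held before time $t$ in window $k$, we have
$$|D_t|\le C\eta C_0\sum_{k'\le k}B_{k'}\le2C\eta C_0B_k .$$
The discrete Gronwall inequality then gives
$$|v^{(t)}-\Phi_{\omega(t-kN)}v^{(kN)}|=O(\eta)B_k .$$
For small $\eta$, this implies the bound on $Y_t$, which thus persists through the window. At the end of the window, (10) applies and completes the induction.

So $v_1^{(t)}$ is unbounded. It is the state of a stable filter driven by $|w^\top V_t|$, so $V_t$ is unbounded. This is a contradiction. ∎

## E Proof of Undecidability (Section 5)

A map is *nilpotent* if one of its iterates is identically zero. Blondel et al. (2001) prove that it is undecidable whether $x\mapsto\sigma(Ax)$ is nilpotent. Here $A$ is a rational square matrix, and $\sigma$ clips each coordinate to $[-1,1]$. We first make this problem homogeneous.

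**Lemma 5.** *Consider maps $f$ from a nonnegative orthant to itself, composed of rational linear maps and maxima. No algorithm distinguishes nilpotent maps from maps with an orbit bounded away from zero.*

*Proof.* Let $A$ have size $k$. If $A^k\ne0$, small initial points show that the saturated map is not nilpotent. So we may assume $A^k=0$. Use maximum norms, and put $\delta=\max(1,\|A\|)^{-k}$. For $h\ge0$, define
$$f(x,h)=\big(Ax\text{ clipped to }[-h,h],\ \min(h,\|x\|/\delta)\big).$$

Suppose $\|x_0\|\le\delta h_0$. Then $h_t=\min_{j<t}\|x_j\|/\delta$ for $t\ge1$. Inductively, no clipping occurs in the first $k$ steps, since $\|Ax_t\|=\|A^{t+1-j}x_j\|\le\|x_j\|/\delta$ for $j\le t<k$. The orbit therefore reaches zero within $k+1$ steps. Points with $h=0$ reach zero in one step.

While $\|x_t\|\ge\delta h_t>0$, the coordinate $h$ is constant and $x_t/h$ follows the saturated map. So $f$ is nilpotent if the saturated map is.

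Otherwise the saturated map has arbitrarily long orbit segments in $\{\delta\le\|x\|\le1\}$, because smaller points reach zero within $k$ steps. By compactness it has an infinite orbit there. This gives an orbit of $f$ with $h\equiv1$. Finally, represent $x$ by its positive and negative parts. ∎

### Proof of Theorem 5

Given $f$ as in Lemma 5, we construct an MDP that satisfies the promise. PID VI will converge from every initialization if $f$ is nilpotent, and will have an unbounded run in the other case.

*Step 1: an amplifier.* Choose signs $\varepsilon_0,\dots,\varepsilon_{M-1}$. Let $S=\{d:\varepsilon_d=1\}$ and $c(t)=\sum_d\varepsilon_d\mathbf 1_S(t+d)$. We require
$$c(0)=|S|\ge M/3,\qquad |c(t)|\le M/6\ \ (t\ne0),\qquad \max_{|z|=1}\Big|\sum_d\varepsilon_dz^d\Big|\le M^{2/3}.\tag{15}$$
Random signs have these properties with probability tending to one. The first two follow from Hoeffding's inequality, since for fixed $t\ne0$ the products $\varepsilon_d\varepsilon_{t+d}$ are independent signs. The maximum in the third is $O(\sqrt{M\log M})$ (Salem and Zygmund, 1954). A search therefore finds such signs with $M$ an arbitrarily large cube.

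For a vector signal $v(t)$, define the following operations, coordinate by coordinate:
$$(\mathsf Sv)(t)=\max_{d\in S}v(t-d),\qquad(\mathsf Cv)(t)=\sum_d\varepsilon_dv(t+d),$$
$$(\mathsf G_Rv)(t)=\min\Big\{v(t)_+,\ 2\Big(\|v(t)\|_\infty-\max_{0<|d|\le R}\|v(t+d)\|_\infty\Big)_+\Big\}.$$
The output of $\mathsf G_R$ is nonnegative, and its nonzero times are more than $R$ apart. Signals with these two properties are left unchanged. Call such a signal a *train* when $R=4M$.

The map $\mathsf C\mathsf S$ replaces a pulse $u$ of a train, at time $t_0$, by the pattern $c(t-t_0)u$. This pattern is supported on $|t-t_0|<M$, and different patterns are more than $M$ apart. By (15), $\mathsf G_M$ keeps exactly the peak $|S|u$ of each pattern.

Let $f$ act at each time separately, and put
$$\mathsf L=\mathsf G_M\,\mathsf C\,\mathsf S\,f\,\mathsf G_{4M}.$$
Then $\mathsf L$ maps every signal to a train. On a train, it applies $|S|f$ to each pulse.

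*Step 2: a network with small filters.* Let $D$ be the unit delay. Up to a time shift, $\mathsf L$ is a composition of layers of the form $\max_a\sum_jE_{iaj}(D)s_j$, with rational polynomials $E_{iaj}$. A minimum is computed by negating a maximum.

The number of layers and the total number $J$ of scalar signals do not depend on $M$. Outside the layer $\mathsf C$, each $E_{iaj}$ is a monomial whose coefficient is bounded independently of $M$. Multiply those layers by a small rational constant, and multiply $\mathsf C$ by $M^{-2/3}/(20J)$. This achieves
$$|E_{iaj}(z)|\le\frac1{20J}\qquad(|z|=1).$$

Feed the last layer back into the first, and add a delay $N+1$ to every layer, where $N$ is chosen in Step 3. This gives the network
$$s_i(t+1)=\max_a\sum_j\big(E_{iaj}(D)s_j\big)(t-N).\tag{16}$$
One lap through the layers takes some time $T_0>4M$. By homogeneity, a lap applies $\Lambda f$ to each pulse of a train, where $\Lambda\ge c_fM^{1/3}$ and $c_f>0$ is computable from $f$. Choose $M$ so that $\Lambda\ge2$.

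If $f$ is nilpotent, a fixed number of laps annihilates every signal. Every solution of (16) is then eventually zero. In the other case, start with a single pulse on the orbit given by Lemma 5. At time $kT_0$, the solution has size at least a constant times $2^k$.

*Step 3: realization.* Put $\theta=\min(\kappa_p-1,1/2)$. We realize (16) inside a system
$$U_{t+1}(x)=\max_a\sum_yW(y|x,a)U_t(y).\tag{17}$$
Its rows will sum to one, its off-diagonal entries will be nonnegative, and its diagonal entries will be at least $-\theta$.

Let $d\ge1$ bound the degrees of the $E_{iaj}$, and put $B(z)=(1+z^d)/(10J)$. Represent $s_i$ as $u_i^+-u_i^-$, where
$$
\begin{aligned}
u_i^+(t+1)&=\max_a\sum_j\big[(B+E_{iaj})(D)u_j^++(B-E_{iaj})(D)u_j^-\big](t-N),\\
u_i^-(t+1)&=\sum_j\big[B(D)u_j^++B(D)u_j^-\big](t-N).
\end{aligned}\tag{18}
$$
Subtracting the two equations gives (16). For each action, the suprema on the unit disc of the polynomials in one equation sum to at most $1/2$.

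The maximum principle gives $|E_{iaj}(z)|\le\max(1,|z|^d)/(20J)$. So every polynomial $F$ in (18) is positive on $[0,\infty)$. By the theorem of Pólya (1928), this implies that
$$\hat F(z)=F(z)\,\frac{(1+\theta z)^N}{(1+\theta)^N}$$
has nonnegative coefficients for all large $N$. Choose one $N$ that works for every $F$, by search.

Create a state for each signal $u=u_j^\pm$. Follow it by a chain of $N$ states, each obeying
$$\text{out}(t+1)=-\theta\,\text{out}(t)+(1+\theta)\,\text{in}(t).$$
Follow the last state $\tilde u$ of this chain by a delay line of length $N+d$. For any initial values and all $t\ge N$,
$$(1+\theta D)^N\tilde u=(1+\theta)^ND^Nu .$$
Thus $\hat F(D)\tilde u=F(D)D^Nu$ for $t\ge N+d$.

Each sum in (18) is therefore a nonnegative combination of the current values of these states, with total weight at most $1/2$. Assign the remaining weight to an absorbing state. Its value is constant, and subtracting that constant from all states lets us assume it is zero.

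This defines (17), and every solution satisfies (18) after a finite time. Conversely, any finite history for (18) is reproduced by running the chains and delay lines on that history from rest.

*Step 4: the MDP.* Choose a rational $\gamma\in(0,1)$ such that $\varrho=1-\kappa_p(1-\gamma)$ is positive and $\varrho^{T_0}\ge2/3$. Take zero rewards and
$$P=\frac{\varrho W+(\kappa_p-1)I}{\kappa_p\gamma}.$$
This is a transition kernel. Actions can be duplicated so that all states have the same action set. The runs of PID VI are exactly $V_t=\varrho^tU_t$, where $U$ solves (17).

To check the promise, fix a policy and suppose that $W^\pi$ has an eigenvalue $\lambda$ with $|\lambda|>1$. The eigenvector vanishes at the absorbing state. Its entries $u_i^\pm$ satisfy the policy's linear version of (18) with $D=1/\lambda$. The bound $1/2$ forces these entries to vanish. The chains and delay lines then vanish too, which is a contradiction. Hence $\rho_g(P^\pi)\le\varrho<1$.

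If $f$ is nilpotent, then eventually $u^+=u^-$. From then on, the second equation of (18) is a linear recursion whose nonnegative coefficients sum to $4JB(0)=2/5$. The signals $u^\pm$ are therefore bounded. So are the chains and delay lines, since $\theta<1$. Thus $V_t\to0=V^*$ from every initialization.

In the other case, Step 2 gives a run for which $\|V_{kT_0}\|_\infty$ is at least a positive constant times $(4/3)^k$. An algorithm for convergence would distinguish the two cases, contradicting Lemma 5. ∎
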